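# Averaging or Pooling? The Statistical Price of Explainable Generalized Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** TreeSHAP and TreeHFD explain averages of trees. Generalized random forests instead pool their leaves and then solve a moment equation, because solving it leaf by leaf leaves a bias that averaging does not remove. We determine what averaging costs and find that it can be the safer choice. For every analytic function of conditional moments, including causal and instrumental effects, a debiased average of trees needs only leaves of logarithmic size. Whatever the partitions, it is then linear up to a negligible remainder, and its Hoeffding components admit root-$n$ confidence intervals. Without smoothness across leaves, no procedure can use smaller leaves, and analyticity is necessary. Pooling has a bias of its own. In a model with four relevant covariates, the honest, greedy, locally centered causal forest is inconsistent although each of its trees is consistent, and the average of the same trees converges at a polynomial rate.

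## 1 INTRODUCTION

Causal forests are used both to estimate conditional average treatment effects (CATE) and to find the covariates that modify them. The fast tools for the second task, TreeSHAP (Lundberg et al., 2020) and TreeHFD (Bénard, 2025), require a sum of trees. A generalized random forest is not such a sum, by design. Athey et al. (2019) observe that noisy solutions of a moment equation are biased and that "averaging would do nothing to alleviate the bias". They therefore pool the leaves before solving.

To explain causal forests, Patinier et al. (2026) go back to averaging. They prove that their additive causal forest is consistent when the leaf size diverges, and propose to treat instrumental and survival forests in the same way. This raises the question we address: what is lost by making a forest additive, and for which targets can it be done?

### 1.1 Related Work

The causal forests of Wager and Athey (2018) are averages of trees. They rely on the conditional unbiasedness of a difference in means, which has no analogue for general moment equations. Cattaneo et al. (2025) prove lower bounds for causal trees caused by unbalanced splits, Niu (2026) studies a failure caused by feature subsampling, and Ihlo and Behr (2026) change the splitting rule to handle confounders. These works concern how trees are grown. To our knowledge, inconsistency caused by the pooling step alone has not been shown before.

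We borrow several tools.

- Debiasing by a Taylor expansion around a pilot follows Nemirovski (2000) and Koltchinskii and Li (2023). Debiased averages over disjoint samples appear in Zhang et al. (2013), whereas the leaves of a forest overlap arbitrarily.
- Our lower bound uses moment matching (Lepski et al., 1999; Wu and Yang, 2016). Zeng et al. (2024) apply this method to average treatment effects with many discrete strata, which is the closest precedent for Corollary 3(ii).
- Lemma 2 is a version of the coupling by which Tan et al. (2024) show that greedy trees miss pure interactions.

### 1.2 Contributions

We first construct a leaf rule for which the additive forest is linear up to a relative error $k^{-1/2}$ and a bias $e^{-ck}$, where $k$ is the leaf size (Theorem 1). The bound holds for any partitions and any number of trees. It shows when the additive and pooled forests agree, and gives confidence intervals for explanations. Next, we show that logarithmic leaves and analytic targets are both necessary (Theorem 2). Finally, we prove that pooling can create confounding that is absent from every tree (Theorem 3). The additive forest, introduced for computational reasons, can thus be consistent when the causal forest it replaces is not.

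## 2 ALGORITHMS

We first define the targets and the two ways to aggregate trees, and then introduce the debiased leaf rule.

### 2.1 Background Definitions

#### 2.1.1 Targets

We observe i.i.d. copies of $(\mathbf X,Z)$, where $\mathbf X\in\mathbb R^p$ holds the covariates and $Z\in\mathbb R^q$ is a vector of statistics. With $\mu(\mathbf x)=\mathbb E[Z\mid\mathbf X=\mathbf x]$, the target is $\tau(\mathbf x)=\Phi(\mu(\mathbf x))$.

**Assumption 1.** We have $|Z|\le1$, the function $\mu$ takes values in a compact convex set $\mathcal K$, and $\Phi$ is real-analytic on a neighborhood of $\mathcal K$.

We can then fix $M\ge1$ and $0<r\le1/(4M)$ such that $\|\nabla^j\Phi\|\le j!\,M^{j+1}$ for all $j\ge0$, at every point within distance $r$ of $\mathcal K$.

In the causal case, $W$ is a binary unconfounded treatment and $Y$ is a bounded outcome. The propensity score $e$ is bounded away from $0$ and $1$, and the conditional means of the two arms are $m_0$ and $m_0+\tau$. Up to scaling,
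$$Z=(W,\,WY,\,(1-W)Y),\qquad \Phi(z)=\frac{z_2}{z_1}-\frac{z_3}{1-z_1}.$$
Instrumental effects and survival probabilities on a finite time grid are also rational functions of moments. They are covered when their denominators do not vanish on $\mathcal K$.

#### 2.1.2 Pooling and Averaging

Tree $b\in\{1,\dots,B\}$ consists of a partition and a subset $I_b$ of the $n$ estimation observations. Its leaf containing $\mathbf x$ is $L_b(\mathbf x)$, and leaves of different trees are regarded as distinct.

For a leaf $L$ of tree $b$, we write $i\in L$ if $i\in I_b$ and $\mathbf X_i\in L$. Let $N_L$ be the number of such observations, and let $\bar Z_L$ be their mean. Empty means are set to zero. We also define
$$k_L=\mathbb E[N_L],\qquad \mu_L=\mathbb E[Z\mid\mathbf X\in L],\qquad\theta_L=\Phi(\mu_L).$$
The pooled forest and the additive forest with leaf values $\hat\theta_L$ are
$$\tau_{\rm grf}(\mathbf x)=\Phi\Big(\frac1B\sum_b\bar Z_{L_b(\mathbf x)}\Big),\qquad \tau_n(\mathbf x)=\frac1B\sum_b\hat\theta_{L_b(\mathbf x)}.$$
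Their population versions $\tau^\star_{\rm grf}$ and $\tau_n^\star$ use $\mu_L$ and $\theta_L$ in place of $\bar Z_L$ and $\hat\theta_L$.

#### 2.1.3 Explanations

Predictions, TreeSHAP values and Hoeffding components of an additive forest are all linear combinations $\sum_Lw_L\hat\theta_L$ of its leaf values.

Suppose that $\mathbf X$ has a density bounded above and below on a hyperrectangle. The map from a function $g$ to the component $g^{(J)}$ of its Hoeffding functional decomposition (HFD) is then bounded on $L^2$ (Stone, 1994). Any coefficient of a component, such as its mean over a subgroup, can therefore be written as
$$\ell(g)=\mathbb E[\alpha(\mathbf X)g(\mathbf X)]\quad\text{for some }\alpha\in L^2.\tag{1}$$

### 2.2 Debiased Additive Forests

Let $k$ be a lower bound on the $k_L$, and let $a_L$ be a rough pilot estimate of $\mu_L$. We set $d=\lfloor k/(256M^2)\rfloor$ and estimate without bias the Taylor polynomial of degree $d$ at $a_L$:
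$$\hat\theta_L=\sum_{j=0}^d\frac1{j!}\binom{N_L}{j}^{-1}\sum_{i_1<\dots<i_j\in L}\nabla^j\Phi(a_L)[Z_{i_1}-a_L,\dots,Z_{i_j}-a_L].\tag{2}$$

> **Algorithm 1 (Debiased additive forest).**
> 1. Grow $B$ partitions with any rule that does not use the estimation sample.
> 2. Compute the pilots $a_L$ as leaf means on a separate sample.
> 3. Set $\hat\theta_L$ by (2) if $N_L\ge k/2$, and to $\Phi(a_L)$ otherwise.
> 4. Return $\tau_n$, to which TreeHFD or TreeSHAP can be applied.

The inner sums in (2) are read from the coefficients of $t\mapsto\prod_{i\in L}(1+t\cdot(Z_i-a_L))$, at a cost of $O((d+1)^q)$ per observation.

## 3 THEORETICAL PROPERTIES

All proofs are in Appendix A. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 3.1 Logarithmic Leaves Are Sufficient

**Specification 1.** The partitions, the sets $I_b$, the pilots and the weights $w_L$ are independent of the estimation sample, and we condition on them. Every leaf satisfies $k_L\ge k\ge4$ and $|a_L-\mu_L|\le r$.

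The pilots need only constant accuracy. If they come from an independent copy of the estimation sample, Chernoff and Hoeffding bounds show that the last condition fails with probability at most $CBne^{-ck}$.

Let $\varphi_L(z)=\nabla\Phi(\mu_L)\cdot(z-\mu_L)$ be the influence function of leaf $L$, and define
$$\xi_i=\sum_{L\ni i}\frac{w_L}{k_L}\varphi_L(Z_i),\qquad \omega_i=\sum_{L\ni i}\frac{|w_L|}{k_L},\qquad\sigma^2=\sum_{i=1}^n\mathbb E[\omega_i^2].$$
The $\xi_i$ are independent and centered, and $|\xi_i|\le C\omega_i$. Thus $\sigma$ is the noise scale of the whole forest, which can be far below the scale $k^{-1/2}$ of one leaf.

**Theorem 1.** *Under Assumption 1 and Specification 1, Algorithm 1 satisfies*
$$\sum_Lw_L(\hat\theta_L-\theta_L)=\sum_{i=1}^n\xi_i+R,\qquad \mathbb E[R^2]\le \frac{C\sigma^2}{k}+C\Big(\sum_L|w_L|\Big)^2e^{-ck},$$
*where $c$ and $C$ depend only on $M$. In the causal case, the same holds when $\hat\theta_L$ is the plain difference in means, with constants depending on the bounds for $e$ and $Y$.*

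Nothing is assumed about the dimension, the smoothness of $\mu$, or the overlap between leaves. The last sentence covers the uncentered leaf rule of Patinier et al. (2026).

We first apply the theorem to a prediction, with $w_L=\mathbf 1\{\mathbf x\in L\}/B$. Let $\delta$ be the diameter of the set $\{\mu_{L_b(\mathbf x)}\}_{b}$.

**Corollary 1.** *Under the conditions of Theorem 1, as $k\to\infty$,*
$$\tau_{\rm grf}(\mathbf x)-\tau_n(\mathbf x)=\tau^\star_{\rm grf}(\mathbf x)-\tau^\star_n(\mathbf x)+O_P\big(\sigma(\delta+k^{-1/2})+e^{-ck}\big),$$
*and $|\tau^\star_{\rm grf}(\mathbf x)-\tau^\star_n(\mathbf x)|\le C\delta^2$. In particular, there is a constant $C_0$ such that, if $k\ge C_0\log n$ and $\delta^2=o(\sigma)$, the two forests differ by $o_P(\sigma)$.*

The condition $\delta^2=o(\sigma)$ is weaker than the undersmoothing requirement that every $\mu_{L_b(\mathbf x)}$ be within $o(\sigma)$ of $\mu(\mathbf x)$. In that regime, additivity costs nothing to first order.

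We next consider a fixed HFD coefficient (1), for which $w_L=\mathbb E[\alpha(\mathbf X)\mathbf 1\{\mathbf X\in L\}]/B$. Let $\Pi_b$ be the conditional expectation given the partition of tree $b$. Let $\hat\xi_i$ be $\xi_i$ with $(\mu_L,k_L)$ replaced by $(\bar Z_L,N_L)$.

**Corollary 2.** *Under the conditions of Theorem 1, suppose that every $I_b$ is the full estimation sample, that $k\ge C_0\log(nB)$, and that $\liminf n^2\operatorname{Var}(\xi_1)>0$. Then $\sum_i\hat\xi_i^2=O_P(1/n)$ and*
$$\frac{\ell(\tau_n)-\ell(\tau_n^\star)}{(\sum_i\hat\xi_i^2)^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$
*If $\mu$ varies by at most $\Delta$ on each leaf, then also*
$$|\ell(\tau_n^\star)-\ell(\tau)|\le C\Delta\Big(\Delta\|\alpha\|_2+\max_b\|\alpha-\Pi_b\alpha\|_2\Big).$$

The last bound is of second order. When it is $o(n^{-1/2})$, the interval covers the coefficient of the true $\tau$. This is why small leaves matter: the plug-in value $\Phi(\bar Z_L)$ typically has a bias of order $1/k$, which would force $k\gg\sqrt n$.

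### 3.2 Logarithmic Leaves and Analyticity Are Necessary

Let $\theta$ now be any functional of the conditional law of the responses. Fix a segment of laws $P_t=(1-t)P_0+tP_1$ such that $g(t)=\theta(P_t)$ is continuous on $[0,1]$.

Consider one fixed tree with $\nu\le n$ leaves of equal probability, so that $k=n/\nu$. On leaf $L$, the conditional law is $P_{t_L}$, with $t_L\in[0,1]$ unknown. Let $\mathcal R_{n,k}$ be the minimax mean absolute error, over all estimators, for the HFD intercept $\nu^{-1}\sum_Lg(t_L)$. Let $E_d(g)$ be the uniform distance from $g$ to the polynomials of degree at most $d$.

**Theorem 2.** *For every integer $d\ge1$,*
$$\mathcal R_{n,k}\ge E_d(g)\big(1-n(\mathrm ek/d)^d\big)-\|g\|_\infty\sqrt{k/n}.$$

**Corollary 3.**

*(i) If $k=O(\log n)$ and $\mathcal R_{n,k}\le n^{-c}$ for all large $n$, then $g$ is real-analytic on $[0,1]$.*

*(ii) For causal and instrumental effects, there is a segment with propensity scores in $[1/3,2/3]$ such that $k=o(\log n)$ implies $\mathcal R_{n,k}\ge n^{-o(1)}$.*

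*(iii) For the median, there is a segment such that $k=n^{o(1)}$ implies $\mathcal R_{n,k}\ge n^{-o(1)}$. Near the median, its densities can be taken positive and differentiable to any prescribed finite order.*

For causal and instrumental forests, the attainable error therefore drops from $n^{-o(1)}$ to $n^{-1/2}$ at leaf sizes of order $\log n$. No analogue of Theorem 1 exists for quantile forests.

### 3.3 Pooling Creates Confounding

We turn to the gap $\tau^\star_{\rm grf}-\tau^\star_n$. It vanishes for all collections of leaves with a common value $\theta_L$ exactly when the level sets of $\Phi$ are convex. Means and quantiles have convex level sets, but the causal contrast does not. If the covariates follow a law $K$, the population difference in means is
$$\frac{\mathbb E_K[e\tau]}{\bar e}+\frac{\operatorname{Cov}_K(e,m_0)}{\bar e(1-\bar e)},\qquad\bar e=\mathbb E_K[e].\tag{3}$$
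For a tree, $K$ is the law within a box, and conditioning on a box preserves independence between covariates. For the pooled forest, $K$ is a mixture over boxes, which does not preserve it.

As an example, take independent uniform signs, and let
$$\tau=\mathbf 1\{X^{(1)}=X^{(2)}=1\},\qquad e=\tfrac12+aX^{(1)},\qquad m_0=a'X^{(2)}.$$
This is Experiment A of Patinier et al. (2026) with another baseline. At the point $(-1,-1)$, both leaves $\{X^{(1)}=-1\}$ and $\{X^{(2)}=-1\}$ give the correct value $0$. Pooling them equally gives $-aa'/(1-a^2)$. This is Berkson's selection bias, produced by the forest weights.

Local centering would repair this simple example. We now show that it does not repair the problem in general.

**Specification 2.** Each tree draws disjoint growing and estimation subsamples of size $\lfloor n/4\rfloor$ and is grown to depth $D$. At each node, it draws $\lceil p/2\rceil$ candidate covariates uniformly and takes the best split, breaking ties at random.

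Two regression forests of $B$ such trees, grown with the CART criterion on an independent sample of size $n$, predict $W$ and $Y$. A causal forest of $B$ such trees is fitted to the residuals with the gradient criterion of Athey et al. (2019). The estimate $\tau_{\rm grf}$ is the least squares slope between the residuals, with intercept, under the pooled weights. The estimate $\tau_n$ averages the same slopes computed tree by tree.

**Theorem 3.** *Let $\mathbf X$ be uniform on $\{-1,1\}^p$. There is a fixed model, with binary $W$ and $Y$, unconfoundedness and overlap, in which $e$, $m_0$ and $\tau\ge0$ depend only on four covariates, and for which the following holds. Under Specification 2, let $k=n2^{-D}$ and suppose that*
$$B\to\infty,\quad D\to\infty,\quad k/\log^2n\to\infty,\quad p/(B2^D)\to\infty,\quad\log p=O(\log n).$$

*(i) For every $\mathbf x$, we have $\tau_n(\mathbf x)-\tau(\mathbf x)=O_P(k^{-1/2}\log n+D^32^{-D})$. The same holds for each single tree.*

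*(ii) For every $\mathbf x$ whose first four coordinates equal $1$, we have $\tau(\mathbf x)=0$ and $\mathbb P(\tau_{\rm grf}(\mathbf x)\le-c)\to1$.*

*(iii) The total HFD error $\sum_J\|\hat\tau^{(J)}-\tau^{(J)}\|_2^2$ tends to zero in probability for $\hat\tau=\tau_n$. For $\hat\tau=\tau_{\rm grf}$, it exceeds a positive constant with probability tending to one.*

For instance, take $2^D\asymp n^{1/3}$, $B\asymp\log n$ and $p\asymp\sqrt n$. The additive forest then has error $n^{-1/3}$ up to logarithms, while the pooled forest reports harm for one sixteenth of the population, although the CATE is nowhere negative.

The consistency theory of Athey et al. (2019) assumes a fixed dimension. There the gap vanishes, but it can do so very slowly, and it can implicate covariates that are not effect modifiers.

**Proposition 1.** *Let $\mathbf X$ be uniform on $[0,1]^3$, and write $s_j=\operatorname{sign}(x^{(j)}-\frac12)$. Let $e=\frac12+as_1$ with $|a|<\frac12$, let $m_0=a's_2$, and let $\tau$ be a Lipschitz function of $x^{(3)}$. Consider the infinite uncentered forest of depth $D$ in which each node is halved along coordinate $1$, $2$ or $3$ with probabilities $\pi$, $\pi$ and $1-2\pi$. Then $\tau_n^\star$ depends only on $x^{(3)}$, and $\|\tau_n^\star-\tau\|_\infty\le C(\frac12+\pi)^D$, whereas*
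$$\big\|(\tau_{\rm grf}^\star)^{(\{1,2\})}\big\|_2\ge4|aa'|\big((1-\pi)^{2D}-(1-2\pi)^D\big).$$

If $D\to\infty$ and $D\le\log_2n$, this spurious interaction is at least of order $n^{2\log_2(1-\pi)}$. The exponent tends to zero as the trees concentrate on the true modifier.

## 4 CONCLUSION

Averaging and pooling fail for different reasons. Averaging has a small-sample bias, which logarithmic leaves make negligible for analytic targets. Pooling has a population bias when the level sets of the target are not convex. These results support pooling for quantile forests. For causal and instrumental forests, they give a statistical reason to use the additive form that explanation methods require.

**Limitations.** Theorem 1 uses an estimation sample independent of all partitions, which is stronger than honesty tree by tree, and its constants are not tuned for practice. Corollary 2 treats the covariate law as known. The model of Theorem 3 is built so that both centering forests fail, and the confounding created by pooling disappears under centering with the true propensity score. We have not measured its size on real data.

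# Supplementary Materials

## A Proofs of theorems

### A.1 Proof of Theorem 1

Define the remainder of a leaf by
$$R_L=\hat\theta_L-\theta_L-\frac1{k_L}\sum_{i\in L}\varphi_L(Z_i).$$
Let $R_L^{-i}$ be the same quantity computed without observation $i$, with $k_L$ unchanged.

**Lemma 1.** *We have $|\mathbb E[R_L]|\le Ce^{-ck}$ and*
$$\mathbb E\big[(R_L-R_L^{-i})^2\mid\mathbf X_i,Z_i\big]^{1/2}\le\frac{C\,\mathbf 1\{i\in L\}}{k_L\sqrt k}.$$

*Proof.* **Expansion at the true mean.** Let $T$ be the Taylor polynomial of $\Phi$ of degree $d$ at $a_L$, and let $T_j=\nabla^jT(\mu_L)/j!$. Since $Mr\le1/4$,
$$\|T_j\|\le\sum_{l\ge j}\binom ljM^{l+1}r^{l-j}=\Big(\frac{M}{1-Mr}\Big)^{j+1}\le(2M)^{j+1}.$$
Taylor's formula on the segment from $a_L$ to $\mu_L$ gives
$$|T_0-\theta_L|+\|T_1-\nabla\Phi(\mu_L)\|\le C(d+1)4^{-d}\le Ce^{-ck}.\tag{4}$$

Suppose that the leaf holds $N\ge d$ observations. The right side of (2) is symmetric and affine in each observation, and it equals $T(z)$ when all observations equal $z$. By polarization, these properties determine it. It therefore equals $\sum_{j=0}^dU_j$, where
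$$U_j=\binom Nj^{-1}\sum_{i_1<\dots<i_j}T_j[Z_{i_1}-\mu_L,\dots,Z_{i_j}-\mu_L].$$
Given $N$, the observations of the leaf are i.i.d. with mean $\mu_L$. For $j\ge1$, the summands of $U_j$ are thus centered and uncorrelated. If $N\ge k/4$, then $4M\sqrt{d/N}\le1/2$. Using $\binom Nj\ge(N/j)^j$, we get
$$\mathbb E[U_j^2\mid N]^{1/2}\le2M\big(4M\sqrt{j/N}\big)^j\le C2^{-j}\sqrt{j/N},\qquad1\le j\le d.\tag{5}$$

**Bias.** On $\{N_L\ge k/2\}$, we have $\mathbb E[\hat\theta_L\mid N_L]=T_0$. The complement has probability at most $e^{-ck_L}$, and $\hat\theta_L$ is bounded on it. The linear term of $R_L$ is centered, so (4) gives the first claim.

**Adding one observation.** If $i\notin L$, then $R_L=R_L^{-i}$. Otherwise, fix $Z_i=z$. Let $N$ count the other observations of the leaf, and compute the $U_j$ from them. Let $V_{j-1}$ be their U-statistic of order $j-1$ with kernel $T_j[z-\mu_L,\cdot\,]$, again evaluated at the centered observations. Adding $z$ changes $U_j$ into
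$$U_j+\frac j{N+1}(V_{j-1}-U_j).\tag{6}$$
Here $V_0=T_1[z-\mu_L]$. For $j\ge2$, the statistic $V_{j-1}$ satisfies the final bound in (5), with a larger constant. On $\{N\ge k/2\}$, summing (6) over $j$ gives
$$R_L-R_L^{-i}=\frac{T_1[z-\mu_L]}{N+1}-\frac{\varphi_L(z)}{k_L}+\frac{S}{N+1},\qquad\mathbb E[S^2\mid N]\le \frac CN.$$

The count $N$ is binomial, with mean between $k_L-1$ and $k_L$. Hence $\mathbb E[(N+1)^{-4}]\le Ck_L^{-4}$ and $\mathbb E[(N+1-k_L)^4]\le Ck_L^2$. By the Cauchy–Schwarz inequality,
$$\big\|(N+1)^{-1}-k_L^{-1}\big\|_2\le Ck_L^{-3/2}.$$
Together with (4), this bounds the contribution of $\{N\ge k/2\}$ by $C/(k_L\sqrt k)$.

The event $\{N<k/2\}$ has probability at most $e^{-ck_L}$. On it, the leaf value without $z$ is $\Phi(a_L)$. The value with $z$ is also $\Phi(a_L)$, unless $N\ge k/2-1\ge k/4$. In that case, its conditional second moment is bounded by (5) and (6). This event thus contributes at most $Ce^{-ck_L}\le C/(k_L\sqrt k)$. ∎

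**Plain means.** Consider the mean $\bar V$ of bounded i.i.d. variables over a binomial number of observations, with expected count $k'$. Its bias is $O(e^{-k'})$. Adding a value $v$ to $N$ others changes it by $(v-\bar V)/(N+1)$. By the same binomial bounds, this differs from $(v-\mathbb E[V])/k'$ by $O(k'^{-3/2})$ in $L^2$.

Lemma 1 therefore holds for each coordinate of $\bar Z_L$, with influence function $z-\mu_L$. Applying the argument to the two arms, for which $k'\asymp k_L$, shows that it also holds for the difference in means.

*Proof of Theorem 1.* We have $R=\sum_Lw_LR_L$, so $|\mathbb E[R]|\le Ce^{-ck}\sum_L|w_L|$. The variable $R^{-i}=\sum_Lw_LR_L^{-i}$ does not depend on observation $i$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) therefore gives
$$\operatorname{Var}(R)\le\sum_i\mathbb E[(R-R^{-i})^2].$$
Conditionally on observation $i$, Minkowski's inequality and Lemma 1 bound the $L^2$ norm of $R-R^{-i}$ by $C\omega_i/\sqrt k$. Hence $\operatorname{Var}(R)\le C\sigma^2/k$. ∎

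### A.2 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Here $\omega_i\le1/k$ and $\sum_i\mathbb E[\omega_i]=1$, so $1/n\le\sigma^2\le1/k$. Let $\bar\mu=B^{-1}\sum_b\mu_{L_b(\mathbf x)}$. The proof of Theorem 1, applied to plain means, gives
$$\frac1B\sum_b\bar Z_{L_b(\mathbf x)}-\bar\mu=\sum_i\sum_{L\ni i}\frac{w_L}{k_L}(Z_i-\mu_L)+O_P(\sigma k^{-1/2}+e^{-ck}),$$
where the double sum is $O_P(\sigma)$.

We expand $\Phi$ at $\bar\mu$. The quadratic term is absorbed in the remainder, since $\sigma^2\le\sigma k^{-1/2}$. The linear term differs from $\sum_i\xi_i$ by a sum of independent centered variables bounded by $C\delta\omega_i$, hence by $O_P(\delta\sigma)$. Theorem 1 now gives the stated expansion.

Finally, we expand each $\Phi(\mu_{L_b(\mathbf x)})$ at $\bar\mu$. The linear terms cancel in the average over $b$, which leaves a gap of at most $C\delta^2$. ∎

*Proof of Corollary 2.* We have $\sum_L|w_L|\le\|\alpha\|_2$. By Jensen's inequality,
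$$(n\omega_i)^2\le \frac1B\sum_b\Pi_b(\alpha^2)(\mathbf X_i).$$
Thus $\sigma^2\le\|\alpha\|_2^2/n$, and Theorem 1 gives $R=o_P(n^{-1/2})$ when $C_0$ is large.

Averages of conditional expectations of $\alpha^2$ form a uniformly integrable family, so the variables $(n\xi_i)^2$ are uniformly integrable. The Lindeberg theorem then applies to $\sum_i\xi_i$, and $\sum_i\xi_i^2/(n\operatorname{Var}\xi_1)\to1$ in probability.

There are at most $Bn$ leaves. With probability tending to one, they all satisfy $N_L\ge k_L/2$ and $|\bar Z_L-\mu_L|\le r$. Let $\varepsilon_L=|\bar Z_L-\mu_L|+|N_L/k_L-1|$, and let $\alpha_L$ be the mean of $\alpha$ on $L$. On that event,
$$\sum_i(\hat\xi_i-\xi_i)^2\le\frac C{n^2B}\sum_L\alpha_L^2N_L\varepsilon_L^2.$$
We have $\mathbb E[N_L\varepsilon_L^2]\le C$, and the sum of $\alpha_L^2$ over one tree is at most $n\|\alpha\|_2^2/k$. The right side is thus $O_P(1/(nk))$, which proves the limit theorem.

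For the last claim, write
$$\ell(\tau_n^\star)-\ell(\tau)=\frac1B\sum_b\Big(\langle\alpha,\Phi(\Pi_b\mu)-\Pi_b\tau\rangle-\langle\alpha-\Pi_b\alpha,\tau-\Pi_b\tau\rangle\Big).$$
Taylor's formula gives $|\Phi(\Pi_b\mu)-\Pi_b\tau|\le C\Delta^2$ and $|\tau-\Pi_b\tau|\le C\Delta$. ∎

### A.3 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* We may assume that $E_d(g)>0$. By the Hahn–Banach theorem, some signed measure on $[0,1]$ has total variation one, annihilates the polynomials of degree at most $d$, and integrates $g$ to $E_d(g)$. Twice its negative and positive parts are probability measures $\lambda_0$ and $\lambda_1$. They share their first $d$ moments, and the numbers $g_j=\int g\,d\lambda_j$ satisfy $g_1-g_0=2E_d(g)$.

Draw the $t_L$ independently from $\lambda_j$. The measure $P_t^{\otimes N}$ is a polynomial of degree at most $N$ in $t$. Given the covariates, the two mixture laws of the responses therefore coincide whenever all $N_L\le d$. Their total variation distance is at most
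$$\varepsilon=\nu\binom nd\nu^{-d}\le n(\mathrm ek/d)^d.$$
Every estimator $\hat g$ then satisfies
$$\mathbb E_0|\hat g-g_0|+\mathbb E_1|\hat g-g_1|\ge2E_d(g)(1-\varepsilon).$$
Under $\lambda_j$, the mean absolute distance between the intercept and $g_j$ is at most $\|g\|_\infty/\sqrt\nu$. The triangle inequality concludes. ∎

*Proof of Corollary 3.* We use three classical results of Bernstein and Chebyshev (Timan, 1963).

- If $E_d(g)$ decays geometrically, then $g$ is analytic on $[0,1]$.
- For $g(t)=1/(2+2t)$, we have $E_d(g)=(3-\sqrt8)^d/8$.
- For an odd integer $\beta\ge1$, we have $E_d(|t-\frac12|^\beta)\ge cd^{-\beta}$.

(i) Take $d=\lceil C\log n\rceil$, with $C$ so large that $d\ge\mathrm e^2k$ and $d\ge2\log n$. Then $n(\mathrm ek/d)^d\le1/n$, and Theorem 2 gives $E_d(g)\le Ce^{-c'd}$. Every large integer $d$ arises from some $n$, so $g$ is analytic.

(ii) Let $Y$ be binary, with $Y=0$ when $W=0$. Let $P_t(W=1)=(1+t)/3$ and $P_t(W=1,Y=1)=1/6$. This is a segment, and $g(t)=1/(2+2t)$.

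Put $u=k/\log n\to0$ and $d=\lceil\log n/\sqrt{\log(1/u)}\rceil$. Then $d=o(\log n)$, so $E_d(g)=n^{-o(1)}$. Eventually $d/(\mathrm ek)\ge u^{-1/2}$, so $n(\mathrm ek/d)^d\to0$. Theorem 2 gives the claim. Taking the instrument equal to $W$ gives the instrumental case.

(iii) Under $P_t$, let $V$ have density $(1-t)/4$ on $[-2,-1]$, $1/4$ on $[-1,2]$, and $t/4$ on $[2,3]$. Its median is $t$. Let $Y=Q(V)$, where $Q(v)=v+\epsilon|v-\frac12|^\beta$, the integer $\beta\ge3$ is odd, and $\epsilon>0$ is so small that $Q'\ge1/2$ on $[-2,3]$. Then $g=Q$ on $[0,1]$. We apply Theorem 2 with $d=\lceil\mathrm e^2k+2\log n\rceil=n^{o(1)}$. A large $\beta$ gives the required smoothness. ∎

### A.4 Proofs of Theorem 3 and Proposition 1

We attach a candidate set and independent tie-breaking priorities to each node position in advance. A covariate that is constant on the growing observations of a node is not eligible there.

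**Lemma 2.** *Consider a greedy tree of depth at most $D$, with candidates drawn as in Specification 2. Let $F$ and $G$ be disjoint sets of covariates. Suppose that, for each $j\in F$, the covariates in $\{j\}\cup G$ are i.i.d. signs, jointly independent of the responses and of the covariates outside $F\cup G$. Then the tree splits on a covariate of $F$ with probability at most $|F|2^D/|G|$.*

*Proof.* Suppose that it does. Take such a split of minimal depth, and let $j$ be its covariate. Now remove $F\setminus\{j\}$ from all candidate sets. The modified tree makes the same splits on the path to that node, and also splits that node on $j$. In the modified tree, the covariates in $\{j\}\cup G$ are exchangeable, and at most $2^D$ of them are used. It thus uses $j$ with probability at most $2^D/|G|$. We conclude by a union bound over $j$. ∎

*Proof of Theorem 3.* **The model.** Write $X_j$ for $X^{(j)}$ and $F=\{1,2,3,4\}$. For a small constant $a>0$, let
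$$\tau=\tfrac12\,\mathbf 1\{(X_1,X_2)\ne(1,1)\}\,\mathbf 1\{(X_3,X_4)\ne(1,1)\},$$
$$e=\tfrac12+aX_1X_2,\qquad m_0=\tfrac12+aX_3X_4-\tau\cdot\big(\tfrac12+\tfrac{2a}3-aX_3X_4\big).$$
Given $\mathbf X$, the treatment and the two potential outcomes are independent Bernoulli variables with means $e$, $m_0$ and $m_0+\tau$. Then
$$\mathbb E[Y\mid\mathbf X]=\tfrac12+aX_3X_4+a\tau\cdot\big(X_1X_2+X_3X_4-\tfrac23\big).$$
The first indicator in $\tau$ has mean $3/4$, and its products with $X_1$, $X_2$ and $X_1X_2$ each have mean $-1/4$. The same holds for the second indicator. Hence, for $j\in F$,
$$\mathbb E[YX_j]=\frac a2\Big(-\frac3{16}+\frac1{16}+\frac18\Big)=0,\qquad\mathbb E[WX_j]=0.$$
All these variables are binary. Each $X_j$ is therefore independent of $W$, and also independent of $Y$.

**Concentration.** Let $\eta=k^{-1/2}\log n\to0$. There are at most $(2p+1)^D=e^{O(\log^2n)}$ subcubes that fix at most $D$ coordinates. We apply Chernoff and Hoeffding bounds to all of them, in all $6B$ subsamples. With probability tending to one, all counts have relative error $O(\eta)$, and all means of $W$, $Y$ and $WY$ have error $O(\eta)$. The deterministic bounds below hold on this event.

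**Centering.** We apply Lemma 2 to each of the $2B$ regression trees, with $G$ the complement of $F$. With probability $1-O(B2^D/p)$, none of them splits on $F$. The two centering functions are then uniformly within $O(\eta)$ of the constants $\mathbb E[W]$ and $\mathbb E[Y]$. They involve at most $2B2^D$ covariates, none of them in $F$. We condition on such centering functions. From now on, $G$ is the set of covariates outside $F$ that they do not involve, so that $|G|\ge p/2$.

The gradient criterion applies CART to the pseudo-outcomes
$$\rho_i=\frac{(W_i-\bar W)\big(Y_i-\bar Y-\hat\theta\,(W_i-\bar W)\big)}{\widehat{\operatorname{Var}}(W)},$$
computed from the residuals in the node, where $\hat\theta$ is the slope in that node. Equivalently, it maximizes the score $\sqrt{f(1-f)}\,|\bar\rho_{\rm left}-\bar\rho_{\rm right}|$, where $f$ is the fraction of observations sent left.

Scores and slopes are invariant under constant shifts of $W$ and $Y$, and the variance of $W$ is bounded below in every subcube. Hence all scores, all leaf slopes and the pooled slope are within $O(\eta)$ of their uncentered population values.

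**Population scores.** Covariates outside $F$ have score zero. When $a=0$, the conditional mean of the pseudo-outcome is $\tau$ minus its mean over the node. Since $\tau$ is monotone in each coordinate, a covariate then has a positive score whenever $\tau$ depends on it within the node.

Scores are continuous in $a$, and depend on the node only through its restrictions on $F$, of which there are finitely many. We fix $a>0$ so small that all these positive scores remain positive.

**Proof of (i).** Call a node *clean* if $\tau$ is constant on it. Descendants of a clean node are clean. On a clean node, $e$ is a function of $(X_1,X_2)$ and $m_0$ is a function of $(X_3,X_4)$. These pairs are independent within the node, so its population slope equals $\tau$ by (3).

Fix $\mathbf x$ and the data. At each node on the path of $\mathbf x$ that is not clean, select a covariate on which $\tau$ depends there. Given the past, it is a candidate with probability at least $1/2$. When it is, the split is on $F$, because covariates outside $F$ have empirical scores $O(\eta)$. Four splits on $F$ make the node clean. The leaf therefore fails to be clean with probability at most
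$$\mathbb P\big(\mathrm{Bin}(D,\tfrac12)\le3\big)\le CD^32^{-D}.\tag{7}$$
Leaf slopes are bounded, so (i) follows from Markov's inequality.

**Proof of (ii).** Let the first four coordinates of $\mathbf x$ equal $1$. By (7), we may discard the trees whose leaf is not clean, at a cost of $o_P(1)$ in the pooled moments.

Let $u_b=1$ if $L_b(\mathbf x)$ fixes both $X_1$ and $X_2$, and $u_b=0$ otherwise. Define $v_b$ likewise for $X_3$ and $X_4$. On a clean leaf we have $\tau=0$, which forces $(u_b,v_b)\ne(0,0)$. The leaf means of $e$ and $m_0$ are $\frac12+au_b$ and $\frac12+av_b$, and their covariance within the leaf is zero.

Let $f_{uv}$ be the fraction of trees with $(u_b,v_b)=(u,v)$. Under the pooled law $K$,
$$\operatorname{Cov}_K(e,m_0)=a^2(f_{11}f_{00}-f_{10}f_{01})=-a^2f_{10}f_{01}.$$
By (3),
$$\tau_{\rm grf}(\mathbf x)\le-4a^2f_{10}f_{01}+o_P(1).\tag{8}$$

It remains to bound $f_{10}$ and $f_{01}$ from below. Consider the trees whose first two candidate sets on the path of $\mathbf x$ meet $F$ in exactly $\{1\}$ and then $\{2\}$. As $B\to\infty$, their proportion tends to $2^{-8}$. These trees split on $X_1$ and then on $X_2$, and so reach the node $A=\{X_1=X_2=1\}$.

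On $A$, the treatment is independent of $(\mathbf X,Y)$, and $Y$ depends on the covariates only through $X_3X_4$. Thus $X_3$ is independent of $(W,Y,(X_l)_{l\notin F})$, and so is $X_4$. The centering functions do not involve $F\cup G$. Lemma 2, with $\{3,4\}$ in place of $F$, therefore applies to the subtree that each tree would grow from $A$. This subtree is defined whether or not the tree reaches $A$, so no conditioning on earlier splits is needed.

With probability $1-O(B2^D/p)$, none of these subtrees splits on $X_3$ or $X_4$. Hence $f_{10}\ge2^{-8}-o_P(1)$.

On $\{X_3=X_4=1\}$, the outcome is independent of $(\mathbf X,W)$, and $W$ depends on the covariates only through $X_1X_2$. The same argument gives $f_{01}\ge2^{-8}-o_P(1)$. Now (8) proves (ii).

**Proof of (iii).** The covariates are independent, so the HFD is orthogonal and the total error equals $\|\hat\tau-\tau\|_2^2$. The probability bounds in (i) and (ii) are uniform in $\mathbf x$, and the estimates are bounded on the concentration event. By Fubini's theorem, $\|\tau_n-\tau\|_2\to0$ in probability, while $\tau_{\rm grf}-\tau\le-c$ on a set of measure at least $1/16-o_P(1)$. ∎

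*Proof of Proposition 1.* Within a leaf, $e$, $m_0$ and $\tau$ are independent. By (3), $\theta_L$ is the mean of $\tau$ over the third side of $L$. This side is halved a $\mathrm{Bin}(D,1-2\pi)$ number of times, so its expected length is $(\frac12+\pi)^D$. This proves both claims on $\tau_n^\star$.

Let $u$ and $v$ indicate whether the path of $\mathbf x$ splits coordinates $1$ and $2$ at least once. Their joint law does not depend on $\mathbf x$, and
$$\operatorname{Cov}(u,v)=(1-2\pi)^D-(1-\pi)^{2D}.$$
Under the pooled law, $\bar e=\frac12+a\,\mathbb E[u]\,s_1$ and $\operatorname{Cov}_K(e,m_0)=aa'\operatorname{Cov}(u,v)\,s_1s_2$. The first term of (3) does not depend on $x^{(2)}$, so it has no $\{1,2\}$ component. The second term equals
$$\frac{aa'\operatorname{Cov}(u,v)}{\frac14-a^2\,\mathbb E[u]^2}\;s_1s_2,$$
which is a pure $\{1,2\}$ interaction with the stated lower bound on its norm. ∎
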